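# How close random modular hierarchies come to the edge of chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuśmierz et al. found that a random network with $L$ levels of nested modules nears the edge of chaos if its activity is balanced across levels. For the error-function activation, their mean-field calculation gives a maximal Lyapunov exponent of order $L^{-2}$. We analyze the same model rigorously, for every odd sigmoid with a single-peaked derivative. The mean-field map strictly decreases a logarithmic distance, so one steady state attracts all positive initial conditions, for any depth and any couplings. Balance is not needed: on an explicit range of couplings whose width does not shrink with depth, the exponent is positive and exponentially small in $L$. At fixed total activity, the smallest possible exponent is $(\tfrac12+o(1))e^{-\Gamma 3^L}$. A unique hierarchy attains it, and its levels are the iterates of a relaxed Newton method.

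*Introduction.—*A large random recurrent network turns chaotic when its coupling strength crosses a threshold [1,2]. Networks near this threshold perform well on tasks that require memory [3], but without further structure they stay near it only if the coupling is tuned. Structured connectivity can change this. For example, a low-rank component can pin the average gain of the neurons [4,5]. How much tuning can a hierarchy of modules replace?

Kuśmierz, Pereira-Obilinovic, Lu, Mastrovito and Mihalas [6] proposed a model in which this question is precise. They derived a mean-field recursion for the activities $q_1\le\dots\le q_L$ of the $L$ levels, and one Lyapunov exponent per level. For the error-function activation they showed that the maximal exponent tends to zero when all increments $q_j-q_{j-1}$ are of order $1/L$, with the coarsest level contributing about $\pi^2q_1^2/24$. They maintained this balance with an adaptation rule, and argued heuristically that other activations behave alike. Their multilevel analysis assumes that the recursion converges.

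Later mean-field work has obtained the full Lyapunov spectrum of unstructured networks [7,8] and the phase diagram of excitatory–inhibitory networks with one level of modules [9]. To our knowledge, the $L^{-2}$ law remains the best result on the effect of depth.

We first prove that the recursion always converges and that it describes large networks. We then bound the exponents in terms of the couplings alone, which gives an exponential approach to the edge without adaptation. Finally, we find the optimal hierarchy, whose approach is doubly exponential.

*Model.—*We use the network of [6]. There are $N_j=P_1\cdots P_j$ modules at level $j$. Level $1$ is the coarsest, each level-$j$ module splits into $P_{j+1}$ submodules, and the modules of level $L$ are single neurons. Let $M_j$ average a vector over each level-$j$ module, and let $U_j$ copy each module's value back to its neurons. The activity and an infinitesimal perturbation of it obey

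$$x(t+1)=\phi(Jx(t)),\qquad J=\sum_{j=1}^L\sigma_jU_j\Xi_jM_j, \tag{1}$$

$$\epsilon(t+1)=\phi'(Jx(t))\odot J\epsilon(t). \tag{2}$$

The $N_j\times N_j$ matrices $\Xi_j$ are independent and fixed in time. Their entries are independent centered Gaussians of variance $1/N_j$. The couplings $\sigma_j$ are positive, and $\sigma_*=\max_j\sigma_j$. We write $\langle u,v\rangle_j=(M_ju)\cdot(M_jv)/N_j$.

Throughout, $\phi$ is odd and $C^1$, $\phi'$ is nonincreasing on $[0,\infty)$, and $\phi'(0)=\phi(\infty)=1$. Examples are $\tanh x$ and $\operatorname{erf}(\sqrt\pi x/2)$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

*Mean-field analysis.—*Let $z,z'$ be independent standard Gaussians and put $z_\rho=\rho z+\sqrt{1-\rho^2}\,z'$. Define

$$\begin{aligned}F_A(\rho)&=\mathbb E\,\phi(\sqrt Az)\phi(\sqrt Az_\rho),\\ \chi_A(\rho)&=\mathbb E\,\phi'(\sqrt Az)\phi'(\sqrt Az_\rho),\qquad \mathrm g(A)=\mathbb E\,\phi'(\sqrt Az).\end{aligned} \tag{3}$$

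The recursion of [6] is $q(t+1)=\mathcal Tq(t)$, where $\mathcal T0=0$ and otherwise

$$(\mathcal Tq)_j=F_A(\rho_j),\qquad A_j=\sum_{i\le j}\sigma_i^2q_i,\qquad A=A_L,\qquad \rho_j=A_j/A. \tag{4}$$

The exponents at a fixed point are

$$\lambda_j=\tfrac12\ln\big[\sigma_j^2\chi_A(\rho_j)\big],\qquad\lambda_{\max}=\max_j\lambda_j, \tag{5}$$

with $\chi_0\equiv1$. We omit $A$ when it is fixed, and call level $j$ *active* if $q_j>0$. Fixed points are nondecreasing in $j$, so a nonzero one has active levels $k,\dots,L$ for some $k$.

Coarse activity drives the finer levels, while fine activity lowers the gain of the coarser ones. This negative feedback could in principle sustain oscillations. The following norm excludes them:

$$\|v\|=\sum_{j=1}^L|v_j-v_{j+1}|,\qquad v_{L+1}=0. \tag{6}$$

Logarithmic metrics on positive cones are classical [10]. What is specific here is the use of total variation across levels.

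**Theorem 1.** *Let $L$ and the couplings be arbitrary.*

*(a) For distinct $q,\tilde q\in(0,\infty)^L$, we have $\|\ln\mathcal Tq-\ln\mathcal T\tilde q\|<\|\ln q-\ln\tilde q\|$.*

*(b) Exactly one fixed point $q^*\in[0,\infty)^L$ satisfies*

$$\sigma_*\,\mathrm g(A)\le1. \tag{7}$$

*Every orbit that starts in $(0,\infty)^L$ converges to $q^*$.*

The proof is in Appendices A–D. From now on, (5) is evaluated at $q^*$.

Condition (7) determines the active levels recursively. The state is quiescent exactly when $\sigma_*\le1$. If a new coarsest level with coupling $\sigma\le1/\mathrm g(A)$ is added, it stays silent and nothing changes. If its coupling is larger, every level becomes active. This extends the two-level threshold of [6] to any depth.

Put $\kappa(\rho)=\rho F'(\rho)/F(\rho)$ and $\rho_0=0$. Since $F'=A\chi$, each active level satisfies

$$\sigma_j^2=\frac{A(\rho_j-\rho_{j-1})}{F(\rho_j)},\qquad e^{2\lambda_j}=\Big(1-\frac{\rho_{j-1}}{\rho_j}\Big)\kappa(\rho_j). \tag{8}$$

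At the coarsest active level, $e^{2\lambda_k}=\kappa(\rho_k)>1$ (Appendix A). Thus $\lambda_{\max}>0$ whenever $\sigma_*>1$.

Theorem 1 also lets us identify $\lambda_{\max}$ with a growth rate in the network itself (Appendix E).

**Theorem 2.** *Let $\min_jP_j\to\infty$ with $L$ fixed. Take deterministic initial vectors such that, for each $j$,*

$$\langle x(0),x(0)\rangle_j\to q_j(0)>0,\quad\langle\epsilon(0),\epsilon(0)\rangle_j\to p_j(0)>0,\quad\langle x(0),\epsilon(0)\rangle_j\to0 .$$

*Then $\langle x(t),x(t)\rangle_j\to q_j(t)$ in probability for each $t$, and*

$$\lim_{t\to\infty}\ \lim_{\min P_j\to\infty}\ \frac1t\ln\frac{|\epsilon(t)|}{|\epsilon(0)|}=\lambda_{\max}, \tag{9}$$

*where the inner limit is in probability.*

*Edge of chaos without balance.—*We first extend the conclusion of [6] to all our activations, and then remove its hypothesis on the activities (Appendix F).

**Theorem 3.** *Let $\sigma_*>1$. Put $s_j=\sigma_j^2/\sigma_*^2$ and $\Pi_j=\prod_{i>j}(1-s_i)$.*

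*(a) With $q_0^*=0$, we have $\lambda_{\max}\le C\max_j(q_j^*-q_{j-1}^*)^2$, where $C$ depends only on $\phi$ and $q_L^*$.*

*(b) Every level satisfies*

$$e^{2\lambda_j}\le s_j\min\big\{\sigma_*,\,(1-\Pi_j^2)^{-1/2}\big\}. \tag{10}$$

*(c) If $\sigma_1>1$ and $\sigma_j^2\le\sigma_1$ for all $j\ge2$, then all levels are active and*

$$\lambda_{\max}\asymp\prod_{j=2}^L\Big(1-\frac{\sigma_j^2}{\sigma_1^2}\Big)^2, \tag{11}$$

*with constants that depend only on $\phi$ and $\sigma_1$.*

*(d) Let $a_1,a_2,\dots$ be a positive unbounded sequence with $a_m/(a_1+\dots+a_{m-1})\to0$. If $\sigma_j^2=a_{L+1-j}$, then $\lambda_{\max}\to0$ as $L\to\infty$.*

For example, take $\sigma_1=4$ and choose the other couplings anywhere in $[1,2]$. Then $0<\lambda_{\max}\le C(15/16)^{2L}$.

By the strong law of large numbers, (d) applies almost surely to i.i.d. $a_m$ with finite mean and unbounded support. A deep hierarchy with lognormal couplings therefore approaches the edge of chaos whatever the parameters of that law.

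*Optimal hierarchy.—*One can make $\lambda_{\max}$ small trivially by making the network almost silent. We therefore fix the total activity $q_L^*=Q\in(0,1)$. This fixes $A$, because $F_A(1)$ increases strictly from $0$ to $1$. Let $\Lambda_L(Q)$ be the infimum of $\lambda_{\max}$ over all couplings with this activity.

**Theorem 4.** *(a) Exactly one coupling vector attains $\Lambda_L(Q)$. All its levels are active and have the same exponent. It is given by (8), with $0=\rho_0<\dots<\rho_L=1$ and*

$$\rho_{j-1}=\rho_j-e^{2\Lambda_L}\frac{F(\rho_j)}{F'(\rho_j)}. \tag{12}$$

*(b) There is $\Gamma=\Gamma(\phi,Q)>0$ such that, as $L\to\infty$,*

$$\Lambda_L(Q)=\big(\tfrac12+o(1)\big)\exp(-\Gamma\,3^L). \tag{13}$$

*(c) For $A\ge3$ and $0<\varepsilon\le1/3$, the least depth with $\Lambda_L(Q)\le\varepsilon$ is*

$$L=\log_2\ln A+\log_3\ln(1/\varepsilon)+O(1), \tag{14}$$

*where the error is bounded by a constant that depends only on $\phi$.*

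The proof is in Appendix G. Equation (12) is Newton's method for the root of $F$ at zero, with a slightly lengthened step. Since $F$ is odd, Newton's method converges cubically, which explains the base $3$.

For $\tanh$ and the error function, $1-Q\asymp A^{-1/2}$. The first term of (14) is then $\log_2\ln[1/(1-Q)]+O(1)$. By comparison, the estimates in [6] call for a depth of order $(1-Q)^{-1/2}+\varepsilon^{-1/2}$.

The gain is already large with few levels. For the error function, put $\theta=\pi F(\rho)/2$. The closed forms in [6] give $\kappa=\tan\theta/\theta$, and a Newton step becomes $\sin\theta'=\sin\theta-\theta\cos\theta$. At $Q=0.8$, a single level has exponent $0.45$, and four equally balanced levels have exponent $0.017$. Plain Newton steps give $\Lambda_3<8\times10^{-4}$ and $\Lambda_4<2\times10^{-9}$.

*Conclusion.—*Every hierarchy in this model has one steady state that attracts all positive initial conditions. Its distance from the edge of chaos is polynomially small in the depth under balance, exponentially small for a broad range of untuned couplings, and doubly exponentially small at the optimum. No choice of couplings improves on (13).

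These results take the module sizes to infinity before time and depth. They do not control a fixed finite network at infinite time. The small exponents in (11) and (13) come with small coarse activities, so we expect that large modules are needed to observe them. The optimum, unlike (11), also requires precisely chosen couplings.

## End matter

### Appendix A: Properties of the correlation map

We use the Hermite expansion of the correlation map, as in [11]. We also use the classical fact that a convolution of even, nonnegative, single-peaked integrable functions is again even and single-peaked.

Fix $A>0$. Let $c_n$, for odd $n$, be the coefficients of $\psi(z)=\phi(\sqrt Az)$ in the orthonormal Hermite basis. Mehler's formula and Gaussian integration by parts give

$$F(\rho)=\sum_nc_n^2\rho^n,\qquad F'=A\chi,\qquad c_1=\sqrt A\,\mathrm g,$$

$$b:=-\frac{\sqrt6\,c_3}{c_1}=\frac{\mathbb E[(1-z^2)\psi'(z)]}{\mathbb E\,\psi'(z)}>0 .$$

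The last inequality holds because $\psi'$ is a nonconstant, nonincreasing function of $|z|$. The function $b(A)$ is continuous, and $F_A(\rho)$ is $C^1$ on $A>0$, $0\le\rho\le1$.

Both $f(\rho)=F(\rho)/\rho$ and $\kappa(\rho)$ increase strictly. For $\kappa$, note that $\rho\kappa'$ is the variance of $n$ under weights proportional to $c_n^2\rho^n$. Near zero,

$$\kappa(\rho)=1+\tfrac13b^2\rho^2+O(\rho^4). \tag{A1}$$

The convolution fact, followed by a comparison of Gaussian densities, gives

$$\mathbb E\big[\phi'(\sqrt Az_\rho)\,\big|\,z\big]\le\mathbb E\,\phi'\big(\sqrt{A(1-\rho^2)}\,z'\big)\le\mathrm g\,(1-\rho^2)^{-1/2}.$$

Since also $\phi'\le1$ and $\chi$ is increasing,

$$\mathrm g^2\le\chi(\rho)\le\min\{\mathrm g,\ \mathrm g^2(1-\rho^2)^{-1/2}\},\qquad c_1^2\rho\le F(\rho)\le c_1^2\arcsin\rho. \tag{A2}$$

Combining this with $\rho F'-F\ge2c_3^2\rho^3$ yields

$$1+\frac{2b^2}{3\pi}\rho^2\le\kappa(\rho)\le\min\{1/\mathrm g,\ (1-\rho^2)^{-1/2}\}. \tag{A3}$$

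### Appendix B: A Gaussian inequality

**Lemma.** *Let $G$ be odd and $C^1$, with $G'$ nonincreasing to $0$ on $[0,\infty)$ and $\mathbb EG'(z)=1$. Let $C_n$ and $D_n$ be the Hermite coefficients of $G$ and $zG'$. Then*

$$S(G):=\sum_{n\ge3}(C_n+D_n)^2\le\frac{35}{18}\,\mathbb E[(1-z^2)G'(z)]. \tag{B1}$$

*Proof.* Let $G_u$ be the identity clipped to $[-u,u]$, and put $\alpha=\mathbb P(|z|<u)$. Decomposing $G'$ into its level sets writes $G$ as a probability mixture of the functions $G_u/\alpha$. The left side of (B1) is convex in $G$ and the right side is linear. It therefore suffices to treat $G_u/\alpha$.

Let $\omega$ be the standard Gaussian density, and put

$$p=1-\alpha,\qquad\tau=\mathbb E[z^2;|z|<u],\qquad\beta=\alpha-\tau=2u\,\omega(u).$$

We must show that $S(G_u)\le\frac{35}{18}\alpha\beta$. The function $G_u+zG_u'$ equals $2z$ inside $(-u,u)$ and $\pm u$ outside. Its first Hermite coefficient is $\alpha+\tau$. Hence

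$$S(G_u)=4\tau+u^2p-(\alpha+\tau)^2=4\tau p+u^2p-\beta^2 .$$

Let $m=p/(2\omega(u))$ be the Mills ratio, so that $up=\beta m$. Writing $u^2p=u^2p(\alpha+p)$ gives

$$\frac{S(G_u)}{\alpha\beta}=um\Big(1+\frac{4\tau}{\alpha u^2}\Big)+\frac\beta\alpha(m^2-1). \tag{B2}$$

We have $\beta\le\alpha$ and $\tau/\alpha\le\min\{u^2/3,1\}$. Expanding $\mathbb E(z-u)_+^3\ge0$ gives $um\le(u^2+2)/(u^2+3)$. Finally, $m$ is decreasing, with $m(0)=\sqrt{\pi/2}$ and $m(1/3)<0.98$.

For $u\le1/3$, (B2) is at most $\frac79\sqrt{\pi/2}+\frac\pi2-1<1.6$. For $u\ge1/3$, its last term is negative and its first term is at most

$$\frac{u^2+2}{u^2+3}\,\min\Big\{\frac73,\ \frac{u^2+4}{u^2}\Big\}.$$

This expression increases up to $u^2=3$ and decreases afterwards. Its maximum is $35/18$. ∎

### Appendix C: Proof of Theorem 1(a)

Let $\mathcal J$ be the Jacobian of $\ln q\mapsto\ln\mathcal Tq$ at any positive $q$. We show that

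$$\|\mathcal Jv\|\le\sum_{k=1}^L\Big(1-\frac{b(A)\rho_k}{36}\Big)|v_k-v_{k+1}|. \tag{C1}$$

Integrating (C1) along the segment from $\ln q$ to $\ln\tilde q$ then proves the claim.

Since $v=\sum_k(v_k-v_{k+1})\mathbf 1_{\{j\le k\}}$, it suffices to take $v=\mathbf 1_{\{j\le k\}}$. Put $a=\rho_k$. This variation gives $\delta\ln A=a$ and $\delta\rho_j=\min(\rho_j,a)-a\rho_j$.

Let $\tilde c_n=\sqrt{(n+1)(n+2)}\,c_{n+2}$ and $B(\rho)=\sum_nc_n\tilde c_n\rho^n$. The Hermite coefficients of $z\psi'$ are $nc_n+\tilde c_n$, so

$$A\,\partial_AF=\mathbb E[z\psi'(z)\psi(z_\rho)]=\rho F'+B .$$

This is nonnegative, because $\mathbb E[\psi(z_\rho)|z]$ has the sign of $z$. As $\min(\rho,a)\ge a\rho$, we obtain $(\mathcal Jv)_j=W(\rho_j)$ with

$$W(\rho)=\frac{\min(\rho,a)F'(\rho)+aB(\rho)}{F(\rho)}\ge0,\qquad W(0^+)=1-ab .$$

Let $V$ be the total upward variation of $W$ on $(0,1]$. The $\rho_j$ increase with $j$ and $W$ is nonnegative, so

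$$\|\mathcal Jv\|\le W(0^+)+2V. \tag{C2}$$

To bound $V$, define $\psi_\rho(z)=\mathbb E_{z'}\psi(\sqrt\rho z+\sqrt{1-\rho}\,z')$. Its derivative is even, nonnegative and single-peaked, and vanishes at infinity. The Hermite coefficients of $\psi_\rho$, of $z\psi_\rho'$ and, for $\rho<1$, of $\psi_\rho''$ are respectively

$$\rho^{n/2}c_n,\qquad\rho^{n/2}(nc_n+\rho\tilde c_n),\qquad\rho^{n/2+1}\tilde c_n .$$

*The interval $[a,1]$.* Here $W=a(F'+B)/F$. For $\rho<1$, Parseval's identity gives

$$\rho^2(F''+B')=\mathbb E[z\psi_\rho'(z)\psi_\rho''(z)]\le0 .$$

The numerator of $W$ is thus nonnegative and nonincreasing, while the denominator increases. This interval contributes nothing to $V$.

*The interval $(0,a]$.* The function $G=\psi_a/(\sqrt a\,c_1)$ satisfies the hypotheses of the Lemma, with $C_1=1$ and $D_1=1-ab$. In particular, $\mathbb E[(1-z^2)G']=ab$. For $0<y\le1$,

$$W(ay)=\frac{\sum_nC_nD_ny^{n-1}}{\sum_nC_n^2y^{n-1}} .$$

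The numerator is nonnegative. The denominator is nondecreasing and at least $1$. The upward variation of the ratio is therefore at most that of the numerator, and

$$V\le\sum_{n\ge3}(C_nD_n)_+\le\frac14S(G)\le\frac{35}{72}ab .$$

By (C2), $\|\mathcal Jv\|\le1-ab/36$. ∎

### Appendix D: Proof of Theorem 1(b)

The map $\mathcal T$ is bounded and continuous on $[0,\infty)^L$. A fixed point with coarsest active level $k$ is a positive fixed point of the hierarchy formed by levels $k,\dots,L$. By part (a), there is at most one for each $k$. The set of fixed points is thus finite.

*Convergence.* Take a positive orbit and put $v(t)=\ln q(t+1)-\ln q(t)$. By (C1),

$$\|v(t+1)\|\le\|v(t)\|-\sum_jd_j(t)\,|v_j(t)-v_{j+1}(t)|,$$

where $d_j(t)$ is the average of $b(A)\rho_j/36$ over the logarithmic segment from $q(t)$ to $q(t+1)$. The sum therefore tends to zero.

Suppose that $q(t_n)\to\bar q\ne0$, and let $k$ index the first positive coordinate of $\bar q$. Since $q_j(t)$ is nondecreasing in $j$ for $t\ge1$, we have $\bar q_j>0$ for all $j\ge k$. On the segments starting at $q(t_n)$, each coordinate changes by a factor of at most $e^{\|v(0)\|}$. Hence $d_j(t_n)$ is bounded away from zero for $j\ge k$, and so $v_j(t_n)\to0$ for these $j$. For $j<k$, we have $(\mathcal T\bar q)_j=0$. Thus $\bar q$ is a fixed point.

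All limit points are therefore fixed, which implies $q(t+1)-q(t)\to0$. The limit set is then connected and finite, so the orbit converges.

By part (a), the coordinate ratios of two positive orbits stay bounded above and below. Their limits have the same active levels and hence coincide. Call the common limit $q^*$. By (A2),

$$q_j(t+1)\ge\sigma_j^2\,\mathrm g(A(t))^2\,q_j(t).$$

The orbit is bounded, so $q^*$ satisfies (7).

*Uniqueness under (7).* Suppose that distinct fixed points $q$ and $\tilde q$ both satisfy (7). We may assume that their coarsest active levels obey $k<\tilde k$, where $\tilde k=L+1$ if $\tilde q=0$. Discard the levels coarser than $k$, so that $q$ is positive. At $q$, (8) and (A2) give $1=\sigma_k^2f(\rho_k)/A\le\sigma_k^2\mathrm g<\sigma_k^2$. Zero therefore violates (7), and $\tilde q\ne0$.

Now lower $\sigma_k,\dots,\sigma_{\tilde k-1}$ slightly. By (C1) and the implicit function theorem, a positive fixed point persists. By the convergence just proved, it attracts all positive orbits.

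The point $\tilde q$ remains fixed, and its Jacobian is block triangular. The inactive block is triangular, with diagonal entries $\sigma_j^2\mathrm g(\tilde A)^2<1$. The active block has spectral radius below $1$ by (C1). So $\tilde q$ attracts nearby positive orbits, a contradiction. ∎

### Appendix E: Derivation of (9)

We use the Gaussian conditioning method of [12]. For finite-time limits with one or two populations, see [13]. Define $p(t+1)=D(t)p(t)$, where

$$D_{ji}(t)=\chi_{A(t)}(\rho_j(t))\,\sigma_i^2\,\mathbf 1_{\{i\le j\}} .$$

Fix a time horizon. At each level $j$, apply Gram–Schmidt to the sequence $M_jx(0),M_j\epsilon(0),M_jx(1),\dots$, normalizing to squared length $N_j$. If a vector depends linearly on its predecessors, pick a new orthogonal direction by a fixed measurable rule. Denote the images of these directions under $\Xi_j$ by $z^j(0),\zeta^j(0),z^j(1),\dots$.

Each direction is determined by images revealed earlier, and is orthogonal to the earlier directions at its level. By rotational invariance, all the images are independent standard Gaussian vectors. Set

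$$\hat h(t)=\sum_j\sigma_j\sqrt{q_j(t)}\,U_jz^j(t),\qquad\hat\eta(t)=\sum_j\sigma_j\sqrt{p_j(t)}\,U_j\zeta^j(t),$$

$$\hat x(t+1)=\phi(\hat h(t)),\qquad\hat\epsilon(t+1)=\phi'(\hat h(t))\odot\hat\eta(t),$$

with $\hat x(0)=x(0)$ and $\hat\epsilon(0)=\epsilon(0)$.

A level-$j$ inner product of two hatted vectors is an average of independent contributions from the $P_1$ coarsest modules. Its variance is $O(1/P_1)$. For $j<L$, two random neurons in one level-$j$ module lie in different submodules with probability $1-1/P_{j+1}$. In that case their fields share exactly the terms of levels $1,\dots,j$. For $j=L$ the two neurons coincide.

The means of the squared norms thus converge to $q_j(t)$ and $p_j(t)$. All cross terms have mean zero by independence and sign symmetry, except for the initial one, which tends to zero by assumption. At every level, the Gram matrix of the hatted vectors therefore converges in probability to a positive diagonal matrix.

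Assume inductively that $x(s)-\hat x(s)$ and $\epsilon(s)-\hat\epsilon(s)$ tend to zero for $s\le t$, in root mean square over neurons and in probability. The true Gram matrices up to time $t$ then have the same diagonal limits, so the off-diagonal Gram–Schmidt coefficients tend to zero. It follows that $Jx(t)-\hat h(t)$ and $J\epsilon(t)-\hat\eta(t)$ tend to zero in the same sense.

Now $\phi$ is Lipschitz, $\phi'$ is bounded and uniformly continuous, and the entries of $\hat\eta(t)$ have bounded fourth moments. With Cauchy–Schwarz, these facts give the induction hypothesis at $t+1$. Hence $\langle x(t),x(t)\rangle_j\to q_j(t)$ and $\langle\epsilon(t),\epsilon(t)\rangle_j\to p_j(t)$.

By Theorem 1, $D(t)$ converges to a triangular matrix $D$ with $D_{jj}=e^{2\lambda_j}$ and $D_{ji}>0$ for $i\le j$. If $q^*=0$, this uses that $\chi_A\to1$ uniformly as $A\to0$. For each $\delta\in(0,1)$ and all large $t$, we have $(1-\delta)D\le D(t)\le(1+\delta)D$ entrywise.

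For a positive vector $p$, we have $(D^tp)_L\ge D_{Lj}D_{jj}^{t-1}p_j$ for every $j$. The spectral radius formula gives the matching upper bound on the growth rate. Thus $(2t)^{-1}\ln p_L(t)\to\lambda_{\max}$. ∎

### Appendix F: Proof of Theorem 3

(a) Let $\Delta$ be the largest increment of $q^*$. Since $F'\ge c_1^2$, we have $\rho_j-\rho_{j-1}\le\Delta/c_1^2$. Inactive levels have $\lambda_j\le0$ by (7). At an active level, (8) and (A3) give $e^{2\lambda_j}\le\Delta/(c_1^2\mathrm g\rho_j)$. So $\lambda_j>0$ forces $\rho_j<\Delta/(c_1^2\mathrm g)$. In that case,

$$\lambda_j\le\tfrac12\ln\kappa(\rho_j)\le C'\rho_j^2\le C\Delta^2 .$$

(b) Let $k$ be the coarsest active level, and put $y_j=1-\rho_{j-1}/\rho_j$ for $j\ge k$. By (8), $y_j=\sigma_j^2f(\rho_j)/A$. Since $y_k=1$,

$$y_j=\frac{\sigma_j^2f(\rho_j)}{\sigma_k^2f(\rho_k)}\ge s_j. \tag{F1}$$

Therefore $\rho_j\le\Pi_j$, which also holds trivially for $j<k$. Inserting this and $\mathrm g\le1/\sigma_*$ into (A2) gives (10).

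(c) Here $\sigma_*=\sigma_1$, and (10) gives $\lambda_j\le0$ for $j\ge2$. As $\lambda_k>0$, we must have $k=1$ and $\lambda_{\max}=\frac12\ln\kappa(\rho_1)$.

The relations $\mathrm g(A)\le1/\sigma_1$ and $A=\sigma_1^2f(\rho_1)\le\sigma_1^2$ confine $A$ to a compact subset of $(0,\infty)$. So (A3) gives $\lambda_{\max}\asymp\rho_1^2$.

For $j\ge2$, (F1) and (A2) give $y_j\le s_j\arcsin(\rho_j)/\rho_j\le s_j(1+\rho_j^2)$. Also, (8) and (A3) give $y_j\le1/\kappa(\rho_j)\le1/(1+c\rho_j^2)$. Since $s_j\le1/\sigma_1$, these two bounds keep $y_j$ uniformly below $1$. Consequently

$$0\le\ln\frac{\Pi_1}{\rho_1}=\sum_{j\ge2}\ln\frac{1-s_j}{1-y_j}\le C\sum_{j\ge2}s_j\rho_j^2\le C\sum_{j\ge2}(\rho_j-\rho_{j-1})\le C .$$

This proves (11).

(d) Put $m=L+1-j$. For $m\ge2$, let $\xi=(a_1+\dots+a_{m-1})/\sigma_*^2$ and $\eta_m=a_m/(a_1+\dots+a_{m-1})$. Then $\Pi_j\le e^{-\xi}$ and $s_j=\eta_m\xi\le1$. The function $\xi/\sqrt{1-e^{-2\xi}}$ is increasing, so (10) gives

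$$e^{2\lambda_j}\le(1-e^{-2/\eta_m})^{-1/2}.$$

This tends to $1$ as $m\to\infty$, uniformly in $L$. For each fixed $m\ge1$, (10) also gives $e^{2\lambda_j}\le a_m/\sigma_*$, which tends to zero as $L\to\infty$. Hence $\limsup\lambda_{\max}\le0$, while $\lambda_{\max}>0$ for all large $L$. ∎

### Appendix G: Derivation of (12)–(14)

For $r\ge1$, define $\mathcal N_r(\rho)=\rho\,[1-r/\kappa(\rho)]_+$, with $\kappa(0)=1$. This continuous function is nondecreasing in $\rho$, strictly so where it is positive, and nonincreasing in $r$. By (8), any steady state with $e^{2\lambda_{\max}}\le r$ satisfies

$$\rho_{j-1}\ge\mathcal N_r(\rho_j)\qquad(1\le j\le L). \tag{G1}$$

In particular, the $L$-fold iterate satisfies $\mathcal N_r^L(1)=0$.

*(a) The minimizer.* The condition $\mathcal N_r^L(1)=0$ is equivalent to $\kappa(\mathcal N_r^{L-1}(1))\le r$. The left side is continuous and nonincreasing in $r$, and exceeds $1$ at $r=1$. Equality therefore holds at a unique $r_L>1$, and $e^{2\Lambda_L}\ge r_L$.

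Put $u_m=\mathcal N_{r_L}^m(1)$. Then $\kappa(u_{L-1})=r_L$, so $1=u_0>\dots>u_{L-1}>u_L=0$. Set $\rho_j=u_{L-j}$ and define the couplings by (8). This produces a positive fixed point, which must be $q^*$ by Theorem 1. All its exponents equal $\frac12\ln r_L$.

By (G1), any minimizer has $\rho_j\ge u_{L-j}$. Its first level is thus active, and $\kappa(\rho_1)\le r_L$ forces $\rho_1=u_{L-1}$. Strict monotonicity in (G1) then forces $\rho_j=u_{L-j}$ for all $j$.

*(b) The asymptotics.* In this part, constants may depend on $A$. The Newton iterates $n_m=\mathcal N_1^m(1)$ decrease to zero. Put $w_m=bn_m/\sqrt3$. By (A1), $\ln w_{m+1}=3\ln w_m+O(w_m^2)$. Dividing by $3^{m+1}$ and summing gives

$$\ln w_m=-\gamma3^m+O(w_m^2) \tag{G2}$$

for some $\gamma$. This constant is positive because $w_m\to0$.

We have $u_m\le n_m$. For $m\le L-2$,

$$u_{m+1}=\mathcal N_1(u_m)(1-\vartheta_m),\qquad\vartheta_m=\frac{\kappa(u_{L-1})-1}{\kappa(u_m)-1}\le C\frac{u_{L-1}^2}{u_{L-2}^2}\le Cn_{L-2}^4 .$$

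The last step uses $\mathcal N_r(\rho)\le\rho^3$, which follows from (A3).

The function $\mathcal N_1(\rho)/\rho^3$ is positive and analytic on $[0,1)$. Hence $\ln\mathcal N_1$ is Lipschitz in $\ln\rho$ on $(0,n_1]$. Since $u_0=n_0$, for large $L$ we obtain

$$|\ln u_{L-1}-\ln n_{L-1}|\le C^Ln_{L-2}^4,$$

and the right side tends to zero by (G2). Thus $\Lambda_L=\frac12\ln\kappa(u_{L-1})\sim\frac12w_{L-1}^2$. This is (13), with $\Gamma=2\gamma/3$.

*(c) The required depth.* In this part, constants depend only on $\phi$. Put $r=e^{2\varepsilon}<2$. By part (a), the required depth is the number of steps that $\mathcal N_r$ takes to go from $1$ to $0$.

As $A\to\infty$, $\psi$ tends to the sign function, so $c_1\to\sqrt{2/\pi}$ and $b\to1$. Hence $c_1\asymp b\asymp1$ for $A\ge3$. With $y=1-\rho+1/A$, we claim that

$$F(\rho)\asymp\rho,\qquad F'(\rho)\asymp y^{-1/2}. \tag{G3}$$

All of this follows from (A2), except the lower bound on $F'$. For that bound, choose $x_0>0$ with $\phi'(2x_0)=1/2$. Consider the event on which $\sqrt A|z|\le x_0$ and $\sqrt{A(1-\rho^2)}|z'|\le x_0$. On it, both factors defining $\chi$ are at least $1/2$. Its probability is at least

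$$cA^{-1/2}\min\{1,[A(1-\rho^2)]^{-1/2}\}.$$

Since $F'=A\chi$, this proves (G3).

By (G3), one step lowers $\rho$ by $\min\{\rho,rF/F'\}\asymp\rho\sqrt y$. Successive values of $y$ therefore satisfy $y_{m+1}\asymp\sqrt{y_m}$. For $\rho<1/2$ this holds because both values lie in $[1/2,4/3]$. As $y_0=1/A$,

$$\ln y_m=-2^{-m}\ln A+O(1).$$

Thus $\rho>1/2$ while $m\le\log_2\ln A-C$. Once $m\ge\log_2\ln A$, each step shrinks $\rho$ by at least a fixed factor. The orbit therefore enters $[0,1/2]$ after $\log_2\ln A+O(1)$ steps.

By monotonicity, the number of remaining steps differs by at most one from the number needed to go from $1/2$ to $0$. On $[0,1/2]$, (A3) gives $\kappa-1\asymp\rho^2$, and we have $r-1\asymp\varepsilon$. It follows that

$$\mathcal N_r(\rho)\le\rho^3\ \text{ always},\qquad\mathcal N_r(\rho)\ge c\rho^3\ \text{ if }\rho^2\ge C\varepsilon,\qquad\mathcal N_r(\rho)=0\ \text{ if }\rho^2\le c\varepsilon .$$

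Starting from $1/2$, the $m$th iterate is at most $2^{-3^m}$. It is at least $e^{-C'3^m}$ up to and including the first step at which its square falls below $C\varepsilon$. Reaching zero therefore takes $\log_3\ln(1/\varepsilon)+O(1)$ steps, which proves (14). ∎
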